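# Thin enlargements in uniform laws of large numbers for subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform Law of Large Numbers (LLN) of Shapiro and Xu matches subgradients at a point $x\in\mathbb R^n$ with subgradients on a ball around $x$. We study what happens when the ball is replaced by $x+K$, where $K$ is compact and contains the origin. For random convex functions and $n\ge2$, the law can fail whenever $K$ has zero $(n-1)$-dimensional measure, and it holds when $K$ is the union of the coordinate sections of a ball. For convex functions with subgradients in $[-1,1]^n$, no $K$ other than a neighborhood of the origin guarantees an almost sure error, in the maximum norm, asymptotically below $\sqrt{(n-1)\log N/N}$. The coordinate sections attain this bound, constant included. For Clarke regular integrands whose expectation has subdifferentials of dimension at most $k$, the least admissible Hausdorff dimension of $K$ is $k$. An application to sharp solutions of convex stochastic programs is given.

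*Keywords:* Uniform LLN; Generalized gradients; Hausdorff measure; Macbeath regions; Sharp minima; Sample average approximation

## 1. Introduction

The analysis of stationary points in nonsmooth stochastic programming requires a comparison between the subdifferential of an expected value function and that of its sample average. At a fixed point this is provided by the Artstein–Vitale LLN [2]. Shapiro and Xu [17] made the comparison uniform by allowing a subgradient at $x$ to be matched anywhere in a small ball around $x$, and asked whether the ball can be reduced to its center. Tian and Royset [19] showed that it can for convex functions of one variable, but not for convex functions of two variables or Lipschitz functions of one. Areces, Duchi and Sommers [1] exhibited such a failure at empirical minimizers. Laws without enlargement are known under separability, Vapnik–Chervonenkis or definability assumptions [15,18,20]. The graphical laws and rates of [7,14] need no such assumptions, but let the point move in all directions.

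In this paper we ask how much of the ball is needed, and replace it by a compact set $K\ni0$. For convex integrands with subgradients in $[-1,1]^n$, $n\ge2$, we prove two lower bounds. If $K$ has zero $(n-1)$-dimensional measure, the law can fail (Theorem 1). If $K$ is not a neighborhood of the origin, the error can be asymptotically as large as $c\sqrt{\log N/N}$, for any $c<\sqrt{n-1}$ (Theorem 2). One $(n-1)$-dimensional set shows that both bounds are exact (Theorem 3). The positive and negative results of [19] for convex functions are thus instances of a threshold that exists in every dimension. We also find the corresponding threshold for Clarke regular integrands, which interpolates between Theorems 5 and 6 of [17].

The following notation is used. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ around $x$ is $B_r(x)$, and $\mathcal B:=B_1(0)$. We write $\mathcal H^k$ for Hausdorff measure and put $\alpha_N:=\sqrt{\log N/N}$. Deviations are measured in the maximum norm, a choice that affects only constants:
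$$\mathbb D(A,C):=\sup_{a\in A}\inf_{c\in C}\|a-c\|_\infty .$$
Let $\xi,\xi_1,\xi_2,\dots$ be iid and let $F(x,\xi)$ be a Carathéodory function, locally Lipschitz in $x\in\mathbb R^n$. We assume that $f(x):=\mathbb E[F(x,\xi)]$ is finite and set $\hat f_N(x):=N^{-1}\sum_{i=1}^NF(x,\xi_i)$. Clarke's generalized gradient is denoted by $\partial$, and $\partial h(S):=\bigcup_{y\in S}\partial h(y)$.

An *enlargement* is a compact set $K\subset\mathbb R^n$ containing $0$. For a nonempty compact set $\mathcal X$ define
$$\Delta_N^+(K):=\sup_{x\in\mathcal X}\mathbb D\big(\partial\hat f_N(x),\partial f(x+K)\big),\qquad
\Delta_N^-(K):=\sup_{x\in\mathcal X}\mathbb D\big(\partial f(x),\partial\hat f_N(x+K)\big).$$
Assertions about $\Delta_N^\pm$ concern both quantities, and "w.p. 1" means outside a null set. For $r>0$ and $0\le k\le n$ let
$$K_k(r):=\{y\in r\mathcal B:\ y\text{ has at most }k\text{ nonzero coordinates}\}.$$
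Finally, $\mathcal C$ is the class of integrands, each with its distribution of $\xi$, for which $F(\cdot,\xi)$ is convex and has all its subgradients in $[-1,1]^n$.

## 2. Lower bounds for subdifferentials of random convex functions

In this section $\mathcal X=\mathcal B$. The examples depend on independent Bernoulli variables $\xi^1,\xi^2,\dots$, which can be realized as Borel functions of one uniform variable $\xi\in[0,1]$. The idea of attaching such variables to a sequence of shrinking regions is taken from [19]. The first example adapts the construction of [19, Theorem 3] so that its kinks avoid translates of a given set.

**Theorem 1.** *Let $1\le k\le n-1$ and let $K$ be an enlargement with $\mathcal H^k(K)=0$. There is $F\in\mathcal C$, with $\dim\partial f(x)\le k$ for all $x$, such that w.p. 1*
$$\Delta_N^\pm(K)\ge\frac1{10\sqrt n}\quad\text{for all }N.$$

**Proof.** The $(n-k)$-dimensional subspaces passing within distance $\delta$ of a point $y\ne0$ form a set of invariant measure at most $C(\delta/\|y\|)^k$ [13, Chapter 3]. Hence almost every such subspace misses $K\setminus\{0\}$. Choose orthogonal coordinates $x=(u,t)\in\mathbb R^k\times\mathbb R^{n-k}$ with $K\cap\{u=0\}=\{0\}$.

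Take disjoint closed balls $T_j\subset\{0<\|t\|\le1/2\}$ with centers $t_j\to0$. Let $\varphi_j$ be a smooth $[0,1]$-valued function supported in $T_j$ and equal to $1$ near $t_j$. Put $x_j:=(0,t_j)$. The compact set $Z_j:=K\cup\bigcup_{l\ne j}(x_l+K)$ misses $\{0\}\times T_j$. So there is $d_j>0$ such that $\|u\|\ge d_j$ whenever $(u,t)\in Z_j$ and $t\in T_j$. The sets
$$\{-u:(u,t)\in K\},\qquad\{u/\varphi_j(t):(u,t)\in x_j+K,\ \varphi_j(t)>0\}\tag{2.1}$$
are locally Lipschitz images of $\mathcal H^k$-null sets, and so are null in $\mathbb R^k$. Choose $b_j$ outside both, with $\|b_j\|\le d_j/2$ and $\|b_j\|\,\|\varphi_j\|_{C^2}\le2^{-j}$. Note that $b_j\ne0$.

Let $\mathbb P(\xi^j=1)=1/4$ and define
$$\gamma(t,\xi):=\sum_j\xi^j\varphi_j(t)b_j,\qquad Q(t):=3\sqrt{1+\|t\|^2},\qquad F(x,\xi):=\|u-\gamma(t,\xi)\|+Q(t).$$
The mapping $\gamma(\cdot,\xi)$ is $C^2$, has first and second derivatives bounded by $1$, and vanishes outside the unit ball. On that ball $\nabla^2Q\succeq I$. Thus $F$ is the maximum, over $\|w\|\le1$, of the convex functions $\langle w,u-\gamma\rangle+Q$. It is $5$-Lipschitz, so $F/5\in\mathcal C$.

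With $\bar\gamma:=\sum_j\varphi_jb_j$ we have
$$f(u,t)=\tfrac34\|u\|+\tfrac14\|u-\bar\gamma(t)\|+Q(t).$$
Each term has a subdifferential of dimension at most $k$. Two terms are nonsmooth together only if $u=\bar\gamma(t)=0$. In that case all $\varphi_j(t)$, and hence all $\nabla\varphi_j(t)$, vanish, so both subdifferentials lie in $\mathbb R^k\times\{0\}$. Therefore $\dim\partial f\le k$ everywhere.

W.p. 1, for every $N$ there is $j$ with $\xi_1^j=\dots=\xi_N^j=1$. Then $v:=(0,\nabla Q(t_j))$ belongs to both $\partial\hat f_N(b_j,t_j)$ and $\partial f(x_j)$. By (2.1), $u\ne0$ on $(b_j,t_j)+K$. The $u$-component of every subgradient of $f$ on that set therefore has norm at least $1/2$.

Now let $(u,t)\in x_j+K$. If $\varphi_j(t)>0$, then $\gamma(t,\xi_i)=\varphi_j(t)b_j\ne u$ for all $i\le N$, and $\nabla_u\hat f_N(u,t)$ is a unit vector. Otherwise $(u,t)\neq x_j$, so $u\ne0$, and the choice of the numbers $d_l$ gives $\|\gamma(t,\xi_i)\|\le\|u\|/2$ for all $i$. Then $\nabla_u\hat f_N(u,t)$ is an average of unit vectors making angles of at most $\pi/6$ with $u$, and its norm exceeds $1/2$.

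Both deviations are thus at least $1/2$ in the Euclidean norm, and $F/5$ is the required integrand. □

The next bound applies even if $K$ is a ball from which only a sequence of tiny holes, accumulating at the center, has been removed. We use a simple consequence of monotonicity:

$(\star)$ If $h$ is convex, an interior point of $\partial h(z)$ is a subgradient of $h$ at no point other than $z$.

**Theorem 2.** *Let $n\ge2$, let $K$ be an enlargement with $0\notin\operatorname{int}K$, and let $0<c<\sqrt{n-1}$. There is $F\in\mathcal C$ such that w.p. 1*
$$\Delta_N^\pm(K)\ge c\,\alpha_N\quad\text{for all sufficiently large }N.$$

**Proof.** Choose $\tau\in(0,1/4)$ such that $a:=1-2\tau$ satisfies $c<a\sqrt{n-1}$. There is $s\in\{-1,1\}^n$ such that $\langle s,b\rangle=\|b\|_1$ for arbitrarily small vectors $b\notin K$. Let $Q(x)$ equal $\tau\|x\|^2/2$ on $\mathcal B$ and $\tau(\|x\|-1/2)$ elsewhere, and put $F_0(x):=a|\langle s,x\rangle|+Q(x)$.

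For each large $l$, place in the shell $1/(l+1)<\|x\|<1/l$ a family of disjoint balls $B_{\sigma_j}(z_j)$, $j\in J_l$, with
$$z_j\perp s,\qquad\sigma_j=2^{-l},\qquad|J_l|\ge c_0(2^l/l^2)^{n-1},$$
where $c_0>0$ depends only on $n$. The index sets $J_l$ are taken disjoint. For each $j$ choose $b_j\notin K$ with $\beta_j:=\langle s,b_j\rangle=\|b_j\|_1\le\tau\sigma_j^2/100$. Let $\mathbb P(\xi^j=1)=1/2$ and, using Euclidean distance, define
$$L_j(x,\xi):=a|\langle s,x\rangle-\xi^j\beta_j|+Q(z_j)+\langle\nabla Q(z_j),x-z_j\rangle+\frac{\tau\sigma_j}4\operatorname{dist}(x-z_j,\mathbb Rb_j)+\frac{\tau\sigma_j^2}8 .$$
These functions and $F_0$ are convex and $1$-Lipschitz for $\|\cdot\|_1$.

The excess of $Q$ over its tangent at $z_j$ equals $\tau\|x-z_j\|^2/2$ on $B_{\sigma_j}(z_j)$. By convexity it is at least $\tau\sigma_j\|x-z_j\|/2$ outside this ball. Hence $L_j<F_0$ outside $B_{\sigma_j}(z_j)$, while $L_j>F_0$ on $B_{\sigma_j/4}(z_j)$. Consequently
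$$F:=\max\{F_0,\ \sup\nolimits_jL_j\}$$
belongs to $\mathcal C$ and coincides with $L_j$ near both $z_j$ and $z_j+b_j$. Set
$$\zeta_j:=\frac aN\sum_{i=1}^N(1-2\xi_i^j),\qquad W_j:=\nabla Q(z_j)+\{w\perp b_j:\|w\|\le\tau\sigma_j/4\}.$$
Direct calculation gives
$$\begin{aligned}\partial f(z_j)&=[-a,0]s+W_j,&\partial f(z_j+b_j)&=[0,a]s+W_j,\\ \partial\hat f_N(z_j)&=[-a,\zeta_j]s+W_j,&\partial\hat f_N(z_j+b_j)&=[\zeta_j,a]s+W_j.\end{aligned}\tag{2.2}$$

Let $\eta:=c\alpha_N$, with $N$ so large that $2\eta\le a$. Let $l$ be the largest integer with $\tau2^{-l}/4\ge2\sqrt n\,\eta$. Then $|J_l|\ge N^{(n-1)/2-o(1)}$. The $\zeta_j$ are independent, and the moderate deviation estimate for random signs [8, Theorem 3.7.1] gives
$$\mathbb P(\zeta_j>\eta)=\mathbb P(\zeta_j<-\eta)=N^{-c^2/(2a^2)+o(1)}.$$
So, for some $\delta>0$ and all large $N$, the probability that one of these two inequalities fails for every $j\in J_l$ is at most $2\exp(-N^\delta)$. By the Borel–Cantelli lemma, w.p. 1 each holds for some $j\in J_l$ once $N$ is large.

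For $j\in J_l$, every $y$ with $\|y\|_\infty<\eta$ can be written as
$$y=\vartheta s+w,\qquad|\vartheta|<\eta,\quad w\perp b_j,\quad\|w\|\le\tau\sigma_j/4,\tag{2.3}$$
by taking $\vartheta=\langle y,b_j\rangle/\beta_j$.

Suppose $\zeta_j>\eta$. By (2.2), $v:=\nabla Q(z_j)+\eta s$ lies in $\partial\hat f_N(z_j)$. By (2.3), the open cube $v+(-\eta,\eta)^n$ lies in $\partial f(z_j+b_j)$. Since $b_j\notin K$, $(\star)$ shows that this cube misses $\partial f(z_j+K)$. Thus $\Delta_N^+(K)\ge\eta$.

Suppose $\zeta_j<-\eta$. Then $v:=\nabla Q(z_j)$ lies in $\partial f(z_j)$, and $v+(-\eta,\eta)^n\subset\partial\hat f_N(z_j+b_j)$. The same argument gives $\Delta_N^-(K)\ge\eta$. □

## 3. Uniform LLN for an enlargement of codimension one

We now show that neither the dimension $n-1$ nor the constant $\sqrt{n-1}$ can be increased. The compact set $\mathcal X$ is again arbitrary.

**Theorem 3.** *Let $r>0$ and $K=K_{n-1}(r)$. If $F(\cdot,\xi)$ is convex for every $\xi$, then $\Delta_N^\pm(K)\to0$ w.p. 1. If $F\in\mathcal C$, then*
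$$\limsup_{N\to\infty}\frac{\Delta_N^\pm(K)}{\alpha_N}\le\sqrt{n-1}\quad\text{w.p. }1.\tag{3.1}$$

The proof compares $f$ and $\hat f_N$ at test points whose subgradients form an $\varepsilon$-net, with $\varepsilon=N^{-1/2}$. A union bound over these $O(\varepsilon^{-n})$ points would give the constant $\sqrt n$. The main step is to choose the points so that their random gradients fall into only $O(\varepsilon^{1-n})$ groups of small $L^1$-diameter.

In the next two lemmas, $G(\cdot,\xi)$ is a convex $C^1$ function on $\mathbb R^m$ whose expectation $g$ is finite and strongly convex. Then $g$ is $C^1$. Its conjugate $\psi:=g^*$ is finite, $C^1$, strictly convex and superlinear, and $\nabla\psi=(\nabla g)^{-1}$. Define
$$a_w:=\nabla G(\nabla\psi(w),\xi),\qquad M(w,h):=\{u:\psi(w+u)+\psi(w-u)-2\psi(w)\le h\},\quad h>0.$$
Thus $\mathbb E[a_w]=w$. The set $M(w,h)$ is a symmetric convex body that shrinks to $\{0\}$ as $h\downarrow0$, and
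$$M(w,h)\subset M(w,th)\subset tM(w,h),\qquad t\ge1.\tag{3.2}$$
In particular, its inradius and circumradius are continuous in $h$. These bodies are analogues of Macbeath regions. Part (a) below, and the packing argument based on it, follow the cap covering technique of [3,9].

**Lemma 1.** *Let $M=M(w,h)$.*

(a) *If $u\in\frac12M$, then $\frac14M\subset M(w+u,h)\subset4M$.*

(b) *Let $\|\theta\|=1$ and $\omega:=\max_{u\in M}\langle\theta,u\rangle$. There are a point $z$, a nonnegative function $\Phi=2\psi-2\langle z,\cdot\rangle+\mathrm{const}$, and an integrable random variable $\beta$ such that*
$$\Phi(w)\le h,\qquad\Phi(w+u)+\Phi(w-u)\le4h\quad\text{for }u\in M,\tag{3.3}$$
$$\mathbb E|\langle\theta,a_{w'}\rangle-\beta|\le\omega\,\Phi(w')/h\quad\text{for all }w'.\tag{3.4}$$

**Proof.** (a) After a translation and subtraction of an affine function, $w=0$ and $\psi\ge0=\psi(0)$. Then $\psi\le h$ on $M$ and $\psi(\pm u)\le h/2$. If $y\in M$, then $u\pm y/2\in M$, so $y/2\in M(u,2h)$. If $y\in M(u,h)$, then $\psi(u+y)+\psi(u-y)\le2h$. Since $\pm y/2$ is the midpoint of $u\pm y$ and $-u$, it follows that $y/2\in M(0,2h)$. Now apply (3.2).

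(b) Put $\Lambda(u):=\psi(w+u)+\psi(w-u)-2\psi(w)$ and $\mu:=h/\omega$. If $t:=\langle\theta,u\rangle/\omega>1$, then $\Lambda(u)\ge t\Lambda(u/t)\ge th$. Hence $\mu\langle\theta,u\rangle-\Lambda(u)\le h$ for all $u$. Let $\bar u$ maximize the left side and put $z_\pm:=\nabla\psi(w\pm\bar u)$, so that $z_+-z_-=\mu\theta$. Define
$$\Gamma_\pm(w'):=g(z_\pm)+\psi(w')-\langle z_\pm,w'\rangle\ge0,\qquad\Phi:=\Gamma_++\Gamma_-,\qquad z:=\tfrac12(z_++z_-).$$
Then $\Phi(w)=\mu\langle\theta,\bar u\rangle-\Lambda(\bar u)\le h$ and $\Phi(w+u)+\Phi(w-u)=2\Phi(w)+2\Lambda(u)$. This gives (3.3).

For $z':=\nabla\psi(w')$, the random variables
$$R_\pm:=G(z_\pm,\xi)-G(z',\xi)-\langle a_{w'},z_\pm-z'\rangle$$
are nonnegative and have means $\Gamma_\pm(w')$. With $\beta:=(G(z_+,\xi)-G(z_-,\xi))/\mu$ we get
$$\mu|\beta-\langle\theta,a_{w'}\rangle|=|R_+-R_-|\le R_++R_-,$$
and (3.4) follows. □

**Lemma 2.** *There is a constant $C_m$, depending only on $m$, with the following property. Let $0<\varepsilon\le\delta$, and let $M_0=M(w_0,h_0)$ have inradius at least $\varepsilon$ and circumradius at least $\delta$. Then there is a family $\mathcal V$ of at most $C_m\operatorname{vol}(M_0)/(\delta\varepsilon^{m-1})$ random vectors such that, for every $w\in w_0+\frac12M_0$, some $w'\in\mathbb R^m$ and $b\in\mathcal V$ satisfy*
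$$\|w'-w\|\le\varepsilon/2,\qquad\mathbb E\|a_{w'}-b\|\le C_m\delta.$$

**Proof.** We use induction on $m$, and write $C$ for constants depending only on $m$. Put $\varepsilon':=\varepsilon/16$, $\delta':=\delta/16$ and $T:=w_0+\frac12M_0$. By Lemma 1(a) and continuity, each $w\in T$ has a height $h(w)\in(0,h_0]$ at which $M(w,h(w))$ has inradius at least $\varepsilon'$ and circumradius at least $\delta'$, with equality in at least one case. This body lies in $4M_0$. Its volume is at least $\delta\varepsilon^{m-1}/C$, since it contains a cone of height $\delta'$ over an $(m-1)$-dimensional ball of radius $\varepsilon'$.

Choose $w_1,w_2,\dots$ successively, writing $h_j:=h(w_j)$ and $M_j:=M(w_j,h_j)$. The point $w_j$ is taken in $T\setminus\bigcup_{1\le i<j}(w_i+\frac12M_i)$, with $h_j$ at least half the supremum of $h(\cdot)$ over that set.

The sets $w_j+\frac1{66}M_j$ are disjoint. Indeed, if those with indices $i<j$ shared a point $w$, then Lemma 1(a) and (3.2) would give
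$$M_j\subset4M(w,h_j)\subset8M(w,h_i)\subset32M_i,$$
and hence $w_j\in w_i+\frac12M_i$. These disjoint sets lie in $w_0+M_0$. So the selection stops, the sets $w_j+\frac12M_j$ cover $T$, and $\sum_{j\ge1}\operatorname{vol}(M_j)\le66^m\operatorname{vol}(M_0)$. It suffices to handle each $w_j+\frac12M_j$ with at most $C\operatorname{vol}(M_j)/(\delta\varepsilon^{m-1})$ random vectors.

Suppose first that $M_j$ has circumradius $\delta'$, as is always the case when $m=1$. Lemma 1(b), applied to the $m$ coordinate directions, gives one random vector $b$ with $\mathbb E\|a_w-b\|\le4m\delta'$ throughout $w_j+M_j$. We take $w'=w$.

Otherwise $m\ge2$ and $M_j$ has inradius $\varepsilon'$. Apply Lemma 1(b) with a direction $\theta$ for which $\omega=\varepsilon'$. Let $\Pi$ be the orthogonal projection onto $H:=\theta^\perp$. Consider the integrand $\bar G(y,\xi):=G(z+y,\xi)$ on $H$, and mark the objects associated with it by bars. For $p\in H$ put $\ell(p):=\nabla g(z+\nabla\bar\psi(p))$. Then
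$$\Pi\ell(p)=p,\qquad\bar a_p=\Pi a_{\ell(p)},\qquad\Phi(\ell(p))=2\bar\psi(p)+\mathrm{const},$$
the last identity by Fenchel's equality. Since $\nabla\psi(\ell(p))-z\in H$, the point $\ell(p)$ minimizes $\Phi$ on the line $p+\mathbb R\theta$.

Let $p_j:=\Pi w_j$ and
$$\bar M:=\bar M(p_j,2h_j)=\{y\in H:\Phi(\ell(p_j+y))+\Phi(\ell(p_j-y))-2\Phi(\ell(p_j))\le4h_j\}.$$
By (3.3), $\Pi M_j\subset\bar M$. So $\bar M$ has inradius at least $\varepsilon'$ and circumradius at least $\max\{\varepsilon',\delta'-\varepsilon'\}\ge\delta'/2$.

For $y\in\bar M$ we have
$$\Phi(\ell(p_j\pm y))\le6h_j,\qquad\ell(p_j\pm y)=w_j\pm y+t_\pm\theta\quad\text{with }|t_\pm|\le7\varepsilon'.\tag{3.5}$$
The first bound uses $\Phi\ge0$ and $\Phi(\ell(p_j))\le h_j$. The second follows from $\mathbb E[a_w]=w$ and (3.4), applied at $w_j$ and at $\ell(p_j\pm y)$. Now
$$w_j\pm y/8=\tfrac18\ell(p_j\pm y)+\tfrac78(w_j-t_\pm\theta/7),\qquad t_\pm\theta/7\in M_j.$$
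Hence $\Phi(w_j\pm y/8)\le6h_j$, which gives $y/8\in M(w_j,6h_j)$. Thus $\bar M\subset48(M_j\cap H)$. Since $M_j$ contains a cone of height $\varepsilon'$ over $M_j\cap H$, we obtain $\operatorname{vol}_{m-1}(\bar M)\le C\operatorname{vol}(M_j)/\varepsilon$.

Apply the induction hypothesis to $\bar M$ with parameters $\varepsilon'/2$ and $\delta'/2$. It yields a family $\bar{\mathcal V}$ of at most $C\operatorname{vol}(M_j)/(\delta\varepsilon^{m-1})$ random vectors. If $w\in w_j+\frac12M_j$, then $\Pi w\in p_j+\frac12\bar M$. So there are $p'\in H$ and $\bar b\in\bar{\mathcal V}$ with $\|p'-\Pi w\|\le\varepsilon'/4$ and $\mathbb E\|\bar a_{p'}-\bar b\|\le C\delta$. In particular $p'\in p_j+\bar M$. For $w':=\ell(p')$, (3.4) and (3.5) give
$$\|w'-w\|\le\varepsilon'/4+7\varepsilon'+\varepsilon'/2\le\varepsilon/2,\qquad\mathbb E\|a_{w'}-(\bar b+\beta\theta)\|\le C\delta+6\varepsilon'.$$
The vectors $\bar b+\beta\theta$ form the required family. □

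**Lemma 3.** *Let $F\in\mathcal C$, $c>\sqrt{n-1}$ and $\vartheta>0$. There are nonrandom numbers $\lambda_N\in[\vartheta\alpha_N/2,\vartheta\alpha_N]$ such that w.p. 1, for all large $N$, the functions $g:=f+\frac{\lambda_N}2\|\cdot\|^2$ and $\hat g:=\hat f_N+\frac{\lambda_N}2\|\cdot\|^2$ have the following property. For every $w\in[-2,2]^n$ there are $z,p,q$ with*
$$p\in\partial g(z),\quad q\in\partial\hat g(z),\quad\|p-w\|_\infty\le\varepsilon,\quad\|q-p\|_\infty\le\eta,\tag{3.6}$$
*where $\varepsilon=N^{-1/2}$ and $\eta=c\alpha_N$.*

**Proof.** Choose $c_1>\sqrt{n-1}$, $\tau>0$ and $t\in(1,2)$ with $(c_1+\tau)\sqrt t<c$. We treat together all $N$ in a block $\lceil t^{l-1}\rceil<N\le N':=\lceil t^l\rceil$, with $l$ large. Put $\lambda_N=\lambda:=\vartheta\alpha_{N'}$ and $\varepsilon_0:=(N')^{-1/2}\le\varepsilon$.

Assume first that $F(\cdot,\xi)$ is $C^1$, and take $G:=F+\frac\lambda2\|\cdot\|^2$. Since $\|\lambda\nabla\psi(w)-w\|\le\sqrt n$, integration gives
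$$\big|\lambda\big(\psi(u)+\psi(-u)-2\psi(0)\big)-\|u\|^2\big|\le2\sqrt n\,\|u\|.$$
Therefore $4\sqrt n\,\mathcal B\subset M(0,24n/\lambda)\subset6\sqrt n\,\mathcal B$.

Fix $\delta\in(0,1)$ and apply Lemma 2 at the points of an $\varepsilon_0/2$-net of $[-2,2]^n$. We obtain an $\varepsilon_0$-net $W$ for this cube with at most $C\varepsilon_0^{-n}$ points. It is divided into at most $C\delta^{-1}\varepsilon_0^{1-n}$ groups, and $\mathbb E\|a_p-a_{p'}\|\le C\delta$ within each group. Here $C$ depends only on $n$.

For $p\in W$ put $z=\nabla\psi(p)$ and $Y_p:=a_p-p=\nabla F(z,\xi)-\nabla f(z)$. Each coordinate of $Y_p$ is centered and ranges over an interval of length $2$. Within a group, each coordinate of $Y_p-Y_{p'}$ is bounded by $4$ and has variance at most $C\delta$. The maximal forms of the Hoeffding and Bernstein inequalities [10,11] give
$$\mathbb P\Big(\max_{N\le N'}\Big\|\sum_{i\le N}Y_p(\xi_i)\Big\|_\infty>c_1\sqrt{N'\log N'}\Big)\le2n(N')^{-c_1^2/2},$$
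$$\mathbb P\Big(\max_{N\le N'}\Big\|\sum_{i\le N}(Y_p-Y_{p'})(\xi_i)\Big\|_\infty>\tau\sqrt{N'\log N'}\Big)\le2n\exp\Big(-\frac{\tau^2\log N'}{2C\delta+3\tau\alpha_{N'}}\Big).$$
Fix $\delta$ so small that the last bound is at most $2n(N')^{-n}$ for large $N'$. Apply the first inequality to one representative of each group, and the second to every point paired with its representative. Outside an event of probability at most $C'(N')^{-\kappa}$, we get
$$\Big\|N^{-1}\sum_{i\le N}Y_p(\xi_i)\Big\|_\infty\le c\alpha_N$$
for all $p\in W$ and all $N$ in the block. This is (3.6) with $q=\nabla\hat g(z)$. The constants $C',\kappa>0$ and the required size of $l$ do not depend on $F$.

A general $F\in\mathcal C$ is the uniform limit of a sequence of its mollifications in $x$, which also belong to $\mathcal C$. By Fatou's lemma, with probability at least $1-C'(N')^{-\kappa}$ the estimate just proved holds for infinitely many of them. The corresponding triples $(z,p,q)$ are bounded, since $\lambda\|z\|\le\|p\|+\sqrt n$. For each $w$ and $N$, a limit point of these triples satisfies (3.6) for $F$, by passage to the limit in the subgradient inequalities. Finally, the exceptional probabilities are summable over $l$. □

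The last lemma is deterministic. It passes from the test points to the coordinate hyperplanes through an arbitrary point.

**Lemma 4.** *Let $g,\hat g:\mathbb R^n\to\mathbb R$ be strongly convex with modulus $\lambda$, let $x\in\mathbb R^n$, and let $r,\varepsilon,\eta>0$. Suppose that (3.6) can be satisfied for every $w$ within $\|\cdot\|_\infty$-distance $\eta+2\varepsilon$ of $\partial g(x)\cup\partial\hat g(x)$. Suppose also that the oscillation $\gamma$ of $g-\hat g$ on $B_r(x)$ satisfies*
$$\gamma+3n\varepsilon(\eta+3\varepsilon)/\lambda<\lambda r^2/8.\tag{3.7}$$
*Then, for $K=K_{n-1}(r)$, both $\mathbb D(\partial\hat g(x),\partial g(x+K))$ and $\mathbb D(\partial g(x),\partial\hat g(x+K))$ are at most $\eta+3\varepsilon$.*

**Proof.** We may take $x=0$. Recall that $\nabla g^*(w)$ is the unique minimizer of $g-\langle w,\cdot\rangle$ and is continuous in $w$.

Let $v\in\partial\hat g(0)$. On the sphere $\|y\|=r$,
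$$g(y)-\langle v,y\rangle-g(0)\ge\lambda r^2/2-\gamma>0.\tag{3.8}$$
Thus $y_0:=\nabla g^*(v)$ has norm less than $r$. If $y_0\in K$, we are done. Otherwise $y_0$ lies in an open orthant $O$, with sign vector $e\in\{-1,1\}^n$.

Take $z,p,q$ for $w=v-(\eta+2\varepsilon)e$. Both $\langle p-v,\cdot\rangle$ and $\langle q-v,\cdot\rangle$ are negative on $O$. Monotonicity of $\partial\hat g$ gives $\langle q-v,z\rangle\ge0$, so $z\notin O$. The path
$$y_s:=\nabla g^*(v+s(p-v)),\qquad0\le s\le1,$$
joins $y_0$ to $z$. It cannot meet the sphere inside $O$, because there the left side of (3.8) only increases when $v$ is replaced by $v+s(p-v)$. Hence the path leaves $O\cap\operatorname{int}(r\mathcal B)$ at a point of $K$. At that point $g$ has a subgradient within $\|p-v\|_\infty\le\eta+3\varepsilon$ of $v$.

Now let $v\in\partial g(0)$. Then (3.8) holds for $\hat g$, and we may again suppose that $\nabla\hat g^*(v)$ lies in $O\cap\operatorname{int}(r\mathcal B)$ for an open orthant $O$ with sign vector $e$. Take $z,p,q$ for $w=v-2\varepsilon e$. From $\langle p-v,z\rangle\ge\lambda\|z\|^2$ we obtain $z\notin O$ and $\|z\|\le3\sqrt n\,\varepsilon/\lambda$. The latter number is less than $r/2$ by (3.7). Also $\hat g(z)-\hat g(0)\ge\langle v,z\rangle-\gamma$ and $\|q-v\|_\infty\le\eta+3\varepsilon$. Consequently, for $\|y\|=r$,
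$$\hat g(y)-\langle q,y\rangle-\hat g(0)\ge\hat g(z)-\langle q,z\rangle-\hat g(0)+\frac{\lambda r^2}8\ge\frac{\lambda r^2}8-\gamma-\langle q-v,z\rangle>0.$$
The left side is affine in $q$, so it stays positive when $q$ is replaced by any point of the segment $[v,q]$. The image of this segment under $\nabla\hat g^*$ is therefore a path in $r\mathcal B$ from a point of $O$ to $z\notin O$. It meets $K$, which proves the second bound. □

**Proof of Theorem 3.** Let $g:=f+\frac\lambda2\|\cdot\|^2$ and $\hat g:=\hat f_N+\frac\lambda2\|\cdot\|^2$. Whenever Lemma 4 applies at all $x\in\mathcal X$, it gives
$$\Delta_N^\pm(K)\le\eta+3\varepsilon+\lambda r.\tag{3.9}$$
Let $\gamma_N$ be the oscillation of $\hat f_N-f$ on $\mathcal X+r\mathcal B$.

For the first assertion, fix $\lambda>0$ and choose $\varepsilon=\eta\le\lambda$ with $12n\varepsilon^2/\lambda<\lambda r^2/16$. By the LLN and convexity, w.p. 1 $\hat f_N\to f$ uniformly on bounded sets. Thus $\gamma_N\to0$, and the relevant vectors $w$ eventually lie in a fixed cube. For each $p$ in a finite $\varepsilon$-net of that cube take $z=\nabla g^*(p)$. The pointwise law [2] gives $\mathbb D(\partial g(z),\partial\hat g(z))\to0$ w.p. 1, so (3.6) eventually holds. Hence $\limsup\Delta_N^\pm(K)\le(4+r)\lambda$. Now let $\lambda\downarrow0$ along a sequence.

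For $F\in\mathcal C$ we claim that
$$\gamma_N=o(\alpha_N)\quad\text{w.p. }1.\tag{3.10}$$
To see this, assume without loss of generality that $F(0,\xi)=0$. On a fixed $\delta$-net of $\mathcal X+r\mathcal B$, the law of the iterated logarithm gives $\hat f_N-f=o(\alpha_N)$. Take also a $1/N$-net with $O(N^n)$ points, and pair each of them with a nearest point of the first net. The corresponding increments of $F$ are bounded by $\sqrt n\,\delta$. By Hoeffding's inequality and the Borel–Cantelli lemma, all these increments of $\hat f_N-f$ are eventually at most $C\delta\alpha_N$ in absolute value, with $C$ depending only on $n$. Passing from the fine net to the whole set costs $O(1/N)$. Since $\delta$ is arbitrary, (3.10) follows.

Now take $\lambda,\varepsilon,\eta$ from Lemma 3. The left side of (3.7) is $o(\alpha_N)$, while its right side is at least $\vartheta r^2\alpha_N/16$. The relevant $w$ lie in $[-2,2]^n$ for large $N$. So (3.9) gives $\limsup\Delta_N^\pm(K)/\alpha_N\le c+\vartheta r$. Let $c\downarrow\sqrt{n-1}$ and $\vartheta\downarrow0$. □

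**Remark 1.** For the full ball, (3.8) alone, with any $\lambda>2\gamma_N/r^2$, gives $\Delta_N^\pm(r\mathcal B)\le2\gamma_N/r$. This is the classical argument of Brøndsted–Rockafellar type [4]. Together with (3.10) and Theorems 1–3, it yields the following gap.

**Corollary 1.** *Let $n\ge2$ and $\mathcal X=\mathcal B$. For an enlargement $K$, let $c(K)$ be the least $c\in[0,\infty]$ such that $\limsup\Delta_N^+(K)/\alpha_N\le c$ w.p. 1 for every $F\in\mathcal C$. Then:*

- *$c(K)=0$ if $0\in\operatorname{int}K$;*
- *$c(K)\ge\sqrt{n-1}$ otherwise, with equality for $K=K_{n-1}(r)$;*
- *$c(K)=\infty$ if $\mathcal H^{n-1}(K)=0$.*

*The same holds with $\Delta_N^-$ in place of $\Delta_N^+$.*

## 4. Uniform LLN for subdifferentials of random regular functions

We now drop convexity. Recall that a locally Lipschitz function $h$ is *regular* at $x$ if its directional derivative $h'(x,\cdot)$ exists and is the support function of $\partial h(x)$. Consider the following conditions, which correspond to those of [17, Theorem 5]:

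(i) on each bounded set, $F(\cdot,\xi)$ has an integrable Lipschitz constant;

(ii) for each $x\in\mathcal X$, $F(\cdot,\xi)$ is regular at $x$ for a.e. $\xi$.

Put $\mathcal E(y):=\mathbb E[\partial F(y,\xi)]$. Under (i), $\partial f(y)\subset\mathcal E(y)$ and $\partial\hat f_N(y)\subset N^{-1}\sum_i\partial F(y,\xi_i)$. If (ii) also holds, then $f$ is regular and $\partial f=\mathcal E$ on $\mathcal X$ [6, Theorem 2.7.2]. By [17, Theorem 2], $\mathcal E$ is upper semicontinuous and, for each $\rho>0$, w.p. 1
$$\mathbb D\big(\partial\hat f_N(y),\mathcal E(B_\rho(y))\big)\to0\quad\text{uniformly on compact sets}.\tag{4.1}$$

**Theorem 4.** *Suppose that* (i) *and* (ii) *hold and that $\dim\partial f(x)\le k$ for all $x\in\mathcal X$. Then, for every $r>0$, $\Delta_N^\pm(K_k(r))\to0$ w.p. 1.*

**Proof.** Fix $\bar x\in\mathcal X$ and let $D:=\partial f(\bar x)$. There is a $k$-dimensional coordinate subspace $L$ whose orthogonal projection $\Pi$ is injective on the affine hull of $D$. So $\|v-v'\|\le C\|\Pi(v-v')\|$ for all $v,v'\in D$, with $C=C(\bar x)$.

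Let $\varepsilon>0$, and let $h$ stand for either $f$ or $\hat f_N$. By (4.1) and upper semicontinuity, there is $\rho\in(0,r]$ such that w.p. 1, for all large $N$,
$$\partial h(B_{2\rho}(\bar x))\subset D+\varepsilon\mathcal B.\tag{4.2}$$
Since $f$ is Lipschitz near $\bar x$, its difference quotients at $\bar x$ converge uniformly over unit directions. By regularity we can therefore decrease $\rho$ so that
$$f(\bar x+y)\ge f(\bar x)+\langle v,y\rangle-\varepsilon\|y\|\quad\text{for }v\in D,\ \|y\|\le\rho.$$
W.p. 1, $\hat f_N\to f$ uniformly on bounded sets. Hence there is a nonrandom neighborhood $U\subset B_\rho(\bar x)$ of $\bar x$ such that, for large $N$,
$$h(x+y)-\langle v,y\rangle+2\varepsilon\|y\|>h(x)\quad\text{for }x\in U,\ v\in D,\ \|y\|=\rho.$$

The left side thus attains its minimum over $L\cap\rho\mathcal B$ at some $y$ with $\|y\|<\rho$. The first-order condition provides $w\in\partial h(x+y)$ with $\|\Pi(w-v)\|\le2\varepsilon$. By (4.2), $\|w-v'\|\le\varepsilon$ for some $v'\in D$. Then $\|v'-v\|\le3C\varepsilon$, and so
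$$D\subset\partial h(x+K_k(r))+(3C+1)\varepsilon\mathcal B,\qquad x\in U.$$
Together with (4.2), this bounds both deviations on $U$ by $(3C+2)\varepsilon$. Given $\delta>0$, take $\varepsilon=\delta/(3C(\bar x)+2)$ at each $\bar x$ and cover $\mathcal X$ by finitely many of the neighborhoods $U$. We obtain $\limsup\Delta_N^\pm(K_k(r))\le\delta$ w.p. 1. □

For $k=n$ this is the enlarged law of [17, Theorem 5], and for $k=0$ it gives the convergence in [17, Theorem 6]. The dimension of subdifferentials is also used in [1], for the different purpose of finding points with a small stationarity residual. Unlike the convex case, the case $k=n$ admits no saving.

**Theorem 5.** *Let $K$ be an enlargement with $0\notin\operatorname{int}K$. There is an integrand $F$, with $F(\cdot,\xi)$ $1$-Lipschitz and everywhere regular, such that w.p. 1, for every $N$, some $x\in\mathcal B$ satisfies $\partial\hat f_N(x)=\{0\}$ and $\|v\|\ge1/2$ for all $v\in\partial f(x+K)$.*

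**Proof.** Choose $x_j\in\mathcal B$ with $-x_j\notin K$ such that $s_j:=\|x_j\|$ satisfies $s_{j+1}\le s_j/4$. Let $\varphi_j:\mathbb R\to[0,1]$ be continuous, equal to $1$ at $s_j$, and zero when $|s-s_j|\ge2^{-j}s_j$. With $\mathbb P(\xi^j=1)=1/2$, consider the following radial variant of the example in [19, Theorem 1]:
$$F(x,\xi):=\int_0^{\|x\|}\Big(1-\sum_j\xi^j\varphi_j(s)\Big)\,ds.$$
The supports of the $\varphi_j$ are disjoint and their union has density zero at $0$. So $F(\cdot,\xi)$ is $1$-Lipschitz, is $C^1$ away from the origin, and has directional derivative $\|d\|$ at the origin in each direction $d$. It is therefore regular everywhere.

We have $\|\nabla f(y)\|\ge1/2$ for $y\ne0$, and $0\notin x_j+K$. W.p. 1, for every $N$ there is $j$ with $\xi_1^j=\dots=\xi_N^j=1$, and then $\nabla\hat f_N(x_j)=0$. □

Theorems 1, 3, 4 and 5 determine the dimension in all cases.

**Corollary 2.** *Let $\mathcal X=\mathcal B$ and $0\le k\le n$. Consider the enlargements $K$ such that $\Delta_N^\pm(K)\to0$ w.p. 1 for every integrand satisfying* (i), (ii) *and $\dim\partial f\le k$ on $\mathcal X$. Their least Hausdorff dimension is $k$. If only convex integrands are admitted, it is $\min\{k,n-1\}$.*

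## 5. Applications to sharp solutions of stochastic programs

Consider the family of problems
$$\operatorname*{Min}_{x\in\mathbb R^n}\ f(x)-\langle v,x\rangle,\tag{5.1}$$
indexed by a price vector $v$, and their sample average approximations
$$\operatorname*{Min}_{x\in\mathbb R^n}\ \hat f_N(x)-\langle v,x\rangle.\tag{5.2}$$
Call $z$ an *$\eta$-sharp* solution of (5.1) if the objective at every $x$ exceeds its value at $z$ by at least $\eta\|x-z\|_1$ (cf. [5]). Equivalently, $v+[-\eta,\eta]^n\subset\partial f(z)$.

For one fixed convex problem, a sharp solution is recovered exactly from every sufficiently large sample, as shown by Shapiro and Homem-de-Mello [16]; see also [12,20]. The preceding results give the exact margin needed when one sample must serve for all $v$.

**Theorem 6.** *Let $n\ge2$.*

(a) *Let $F\in\mathcal C$ and $c>\sqrt{n-1}$. W.p. 1, for all large $N$ and simultaneously for all $v$, every $c\alpha_N$-sharp solution $z\in\mathcal X$ of (5.1) is the unique solution of (5.2).*

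(b) *Let $0<c<\sqrt{n-1}$. There is $F\in\mathcal C$ such that w.p. 1, for every large $N$, some problem (5.1) has a $c\alpha_N$-sharp solution in $\mathcal B$ that does not solve (5.2).*

**Proof.** (a) Apply Lemma 3 with $\vartheta=1$ and a constant $c'\in(\sqrt{n-1},c)$. For large $N$ we have $\eta+3\varepsilon<c\alpha_N$. Let $z\in\mathcal X$ be $c\alpha_N$-sharp for $v$, and put $v':=v+\lambda_Nz$. For $e\in\{-1,1\}^n$, use (3.6) with $w=v'+(\eta+2\varepsilon)e$, which lies in $[-2,2]^n$ for large $N$.

The resulting $p$ is an interior point of $\partial g(z)$. By $(\star)$, the point provided by (3.6) is $z$ itself. Thus there is $q_e\in\partial\hat g(z)$ with $e_i(q_e-v')_i\ge\varepsilon$ for all $i$. Given $x$, choose $e$ to match the signs of $x-z$. Then
$$\hat f_N(x)-\hat f_N(z)\ge\langle q_e-\lambda_Nz,x-z\rangle\ge\langle v,x-z\rangle+\varepsilon\|x-z\|_1.$$

(b) Use the integrand from the proof of Theorem 2 with $K=\{0\}$. Take $j\in J_l$ with $\zeta_j>c\alpha_N$ and put $v=\nabla Q(z_j)+c\alpha_Ns$. As shown there, $z_j+b_j$ is a $c\alpha_N$-sharp solution of (5.1). By (2.2), $v$ is an interior point of $\partial\hat f_N(z_j)$, so the only solution of (5.2) is $z_j$. □
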